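# Identifying Digraphs with Contractive Cycles from One Second Difference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Misiakos and Püschel: a linear structural equation model with independent non-Gaussian shocks and contractive cycles is determined by its observational distribution. The existing proof rests on the Darmois–Skitovich theorem, and the familiar short substitutes for that theorem require finite variances or smooth densities. We use neither. We evaluate one four-point identity for the joint characteristic function along a coordinate axis. This shows that if a shock of one model enters two shocks of another, then its log-characteristic function has constant second differences on the whole line, so the shock is Gaussian. Comparing two matrix entries finishes the proof. We also derive identifiability of structural vector autoregressions, without moment or stationarity assumptions, and consistency of the Laplace maximum likelihood estimator.

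## 1 INTRODUCTION

A causal digraph can be learned from observational data only if no other admissible digraph produces the same distribution. For linear structural equation models (SEMs) with independent non-Gaussian shocks, such uniqueness was proved for acyclic graphs by Shimizu et al. [2006] and for stable graphs with disjoint cycles by Lacerda et al. [2008]. Misiakos and Püschel [2026, Theorem 3.1] allow cycles to intersect, provided that the weight product of each cycle has modulus below one. This is their main theorem, and their results on time series and consistency are deduced from it.

However, most of the proof lies in a chain of citations. The theorem is derived from the equivalence classes of Drton et al. [2025], which are derived from the Darmois–Skitovich theorem [Darmois, 1953, Skitovich, 1953]. The usual proof of the latter takes logarithms of characteristic functions near the origin and eliminates the variables one at a time by finite differences. What remains is a polynomial whose degree is bounded in terms of the dimension. Marcinkiewicz's theorem, proved by complex analysis, then reduces the degree to two and turns the local information into a statement about the distribution.

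Our approach avoids the elimination. The matrix relating two competing SEMs is invertible, so we can vary the argument of one characteristic function while holding all the others fixed. The others then contribute only a constant. The resulting equation has order two in every dimension and holds on the whole real line, so Marcinkiewicz's theorem is not needed. The argument adapts Feller's treatment of two variables [Feller, 1971] and the Hessian method of Theis [2004]. Section 4 explains what we take from each.

The paper provides the following:

- A complete proof of SEM identifiability under cycle contraction, with no assumption on moments or densities. From probability it uses only the basic properties of characteristic functions.
- An extension to structural vector autoregressions (SVARs) that needs no least-squares regression. The law of $k+1$ consecutive observations determines a model with $k$ lags.
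- A derivation of almost sure consistency of the maximum likelihood estimator, so that all three theorems of Misiakos and Püschel [2026, Section 3] are covered.

## 2 BACKGROUND: DIGRAPH MODELS

A digraph on $d$ nodes is given by a matrix $\mathbf B\in\mathbb R^{d\times d}$, where $B_{ij}$ is the weight of the edge $i\to j$. As in Misiakos and Püschel [2026], there are no self-loops and the structural equations must be uniquely solvable. We therefore call $\mathbf B$ *admissible* if its diagonal is zero and $\mathbf I-\mathbf B$ is invertible. Observations and shocks are row vectors.

### 2.1 LINEAR STRUCTURAL CAUSAL MODELS

**Linear SEM** A random vector $\mathbf x$ follows an SEM with admissible matrix $\mathbf B$ if

$$\mathbf x=\mathbf x\mathbf B+\mathbf s, \tag{1}$$

where the entries of $\mathbf s$, called shocks, are mutually independent.

**SVAR** An SVAR($k$) is a process satisfying

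$$\mathbf x_t=\mathbf x_t\mathbf B_0+\mathbf x_{t-1}\mathbf B_1+\dots+\mathbf x_{t-k}\mathbf B_k+\mathbf s_t,\qquad t\ge 0. \tag{2}$$

Here $\mathbf B_0$ is admissible, and $\mathbf s_t$ has independent entries and is independent of $(\mathbf x_{-k},\dots,\mathbf x_{t-1})$. The initial values may be fixed or random, so the stationary solution of a stable model is included. Stacking $\mathbf B_0,\dots,\mathbf B_k$ vertically gives the *window graph* $\mathbf W$. With $\mathbf x_{t,\mathrm{past}}=(\mathbf x_t,\dots,\mathbf x_{t-k})$, equation (2) reads $\mathbf x_t=\mathbf x_{t,\mathrm{past}}\mathbf W+\mathbf s_t$. Independent samples from (1) form the case $k=0$.

**Non-Gaussian shocks** The characteristic function $\varphi_\xi(t)=\mathbb E\,e^{\mathrm it\xi}$ of a real random variable $\xi$ is continuous and satisfies

$$\varphi_\xi(0)=1,\qquad |\varphi_\xi|\le1,\qquad \varphi_\xi(-t)=\overline{\varphi_\xi(t)}.$$

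The variable is Gaussian exactly when $\varphi_\xi(t)=e^{\mathrm i\mu t-\sigma^2t^2/2}$ for some real $\mu,\sigma$. As usual, constants count as Gaussian.

### 2.2 CONTRACTION AND STABILITY

**Contractive cycles** The matrix $\mathbf B$ has *contractive cycles* if

$$|B_{i_1i_2}B_{i_2i_3}\cdots B_{i_ni_1}|<1$$

for all distinct $i_1,\dots,i_n$ with $n\geq 2$. Identifiability means uniqueness among models with this property. Some such restriction is necessary [Lacerda et al., 2008]. For example, the equations $x_1=\frac12x_2+s_1$ and $x_2=\frac12x_1+s_2$ can be rewritten as $x_2=2x_1-2s_1$ and $x_1=2x_2-2s_2$.

**Stability** Let $\rho$ denote the spectral radius and $|\mathbf B|$ the entrywise absolute value. The matrix $\mathbf B$ is *absolutely stable* if $\rho(|\mathbf B|)<1$. An SVAR is *stable* if $\rho(\Phi(\mathbf W))<1$, where $\Phi(\mathbf W)$ is the companion matrix of the recursion with coefficients $\mathbf B_\tau(\mathbf I-\mathbf B_0)^{-1}$, $1\le\tau\le k$. We need these two notions only for consistency.

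## 3 METHODOLOGY

We first prove the main theorem in full, and then pass to time series and to estimation.

**Identifiability** Suppose that SEMs with matrices $\mathbf B$ and $\mathbf B'$ generate the same law, and let $\mathbf x$ have this law. Then $\mathbf x(\mathbf I-\mathbf B)$ and $\mathbf x(\mathbf I-\mathbf B')$ are distributed as the two shock vectors. The main theorem can thus be stated as follows.

**Theorem 3.1** (Misiakos and Püschel, 2026). *Let $\mathbf B$ and $\mathbf B'$ be admissible with contractive cycles. Suppose that $\mathbf s=\mathbf x(\mathbf I-\mathbf B)$ has independent non-Gaussian entries and that $\mathbf s'=\mathbf x(\mathbf I-\mathbf B')$ has independent entries. Then $\mathbf B=\mathbf B'$.*

*Proof.* The matrix $\mathbf M=(\mathbf I-\mathbf B)^{-1}(\mathbf I-\mathbf B')$ is invertible, and $\mathbf s'=\mathbf s\mathbf M$. For a column vector $\mathbf u$, put $f(\mathbf u)=\mathbb E\,e^{\mathrm i\mathbf s\mathbf u}$. Independence gives two factorizations,

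$$f(\mathbf u)=\prod_l\varphi_{s_l}(u_l),\qquad f(\mathbf M\mathbf a)=\prod_l\varphi_{s'_l}(a_l). \tag{3}$$

*Step 1: isolate one shock.* Suppose that row $j$ of $\mathbf M$ has two nonzero entries. Rescale the two columns containing them to vectors $\mathbf v,\mathbf w$ with $v_j=w_j=1$. Every $\mathbf u$ has the form $\mathbf M\mathbf a$. In the second product of (3), moving $\mathbf u$ along $\mathbf v$ changes a single factor, and moving it along $\mathbf w$ changes a different one. Hence, for all $\mathbf u$ and all real $h$,

$$f(\mathbf u+h\mathbf v)\,f(\mathbf u-h\mathbf w)=f(\mathbf u)\,f(\mathbf u+h\mathbf v-h\mathbf w). \tag{4}$$

Take $\mathbf u=t\mathbf e_j$ on the $j$th coordinate axis and expand (4) with the first product of (3). The factors with $l\ne j$ do not depend on $t$, and by continuity they are nonzero for $|h|\le\delta$, for some $\delta>0$. Collecting them into a number $c(h)\neq0$, we find that $\varphi=\varphi_{s_j}$ satisfies

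$$\varphi(t+h)\,\varphi(t-h)=c(h)\,\varphi(t)^2\qquad(t\in\mathbb R,\ |h|\le\delta). \tag{5}$$

*Step 2: this shock is Gaussian.* By (5), a zero of $\varphi$ at $t+h$ forces a zero at $t$. Any zero would therefore propagate to the origin, where $\varphi=1$. So $\varphi$ has no zeros, and $\varphi=e^\psi$ for a unique continuous $\psi:\mathbb R\to\mathbb C$ with $\psi(0)=0$.

For $|h|\le\delta$, the second difference $\psi(t+h)-2\psi(t)+\psi(t-h)$ is continuous in $t$ and has exponential $c(h)$, so it is constant in $t$. On each grid $(\delta/n)\mathbb Z$, $n\ge1$, the function $\psi$ thus equals a polynomial of degree at most two. These polynomials agree on $\delta\mathbb Z$ and hence coincide. By continuity, $\psi(t)=\alpha t+\gamma t^2$ on $\mathbb R$. From $\psi(-t)=\overline{\psi(t)}$ and $|\varphi|\le1$ we get $\alpha\in\mathrm i\mathbb R$ and $\gamma\le0$. So $s_j$ is Gaussian, a contradiction.

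*Step 3: compare two entries.* Each row of the invertible matrix $\mathbf M$ therefore has exactly one nonzero entry $m_j=M_{j,\pi(j)}$, and $\pi$ is a permutation. Column $\pi(j)$ of $\mathbf I-\mathbf B'$ is then $m_j$ times column $j$ of $\mathbf I-\mathbf B$. If $\pi(j)\ne j$, the entries in rows $j$ and $\pi(j)$ give $-B'_{j,\pi(j)}=m_j$ and $1=-m_jB_{\pi(j),j}$, so

$$B'_{j,\pi(j)}\,B_{\pi(j),j}=1.$$

Multiplying around a nontrivial cycle of $\pi$ would give two cycle products, each of modulus below one, whose product is one. Hence $\pi$ is the identity. The diagonal entries now give $m_j=1$ for all $j$, so $\mathbf B=\mathbf B'$. $\square$

The estimator below is constrained by absolute stability. The next lemma, also from Misiakos and Püschel [2026], links this constraint to Theorem 3.1. Appendix A.1 recalls its short proof.

**Lemma 3.2.** *If $\rho(|\mathbf B|)<1$, then $\mathbf I-\mathbf B$ is invertible and $\mathbf B$ has contractive cycles.*

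For time series, the original proof removes the lags by population least squares under regularity conditions. Independence alone suffices for this step.

**Theorem 3.3.** *Consider two SVAR($k$) models whose contemporaneous matrices have contractive cycles, and suppose that the first has non-Gaussian shocks. If they give the same law to $(\mathbf x_0,\dots,\mathbf x_k)$, then their window graphs are equal.*

*Proof sketch.* The two shock vectors at time $k$ are related by $\mathbf s'=\mathbf s_k\mathbf M+\mathbf z\mathbf N$, where $\mathbf z$ collects the earlier observations. Both are independent of $\mathbf z$, which forces $\mathbf N=\mathbf 0$. Theorem 3.1 then applies. Appendix A.2 has the full argument. $\square$

**Maximum likelihood estimator** Suppose now that all shocks are i.i.d. Laplace$(0,\beta)$, and write

$$m_T(\mathbf W)=\frac1{dT}\sum_{t=0}^{T-1}\|\mathbf x_t-\mathbf x_{t,\mathrm{past}}\mathbf W\|_1 .$$

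Given the initial values, the log-likelihood per observation is

$$\ell_T(\mathbf W,\beta)=\log|\det(\mathbf I-\mathbf B_0)|-d\log(2\beta)-\frac d\beta\,m_T(\mathbf W). \tag{6}$$

Optimizing over $\beta>0$ first leaves the problem of minimizing

$$F_T(\mathbf W)=\log m_T(\mathbf W)-\tfrac1d\log|\det(\mathbf I-\mathbf B_0)|. \tag{7}$$

**Estimator consistency** Fix $0<r<1$ and $0<a\le b$. The search space is

$$\mathcal W=\{\mathbf W\in[-b,b]^{d(k+1)\times d}:\ \operatorname{diag}\mathbf B_0=\mathbf 0,\ \rho(|\mathbf B_0|)\le r,\ \rho(\Phi(\mathbf W))\le r\},$$

where the last condition is omitted for $k=0$.

**Theorem 3.4.** *Let the data follow (2) with window graph $\mathbf W^*\in\mathcal W$ and i.i.d. Laplace$(0,\beta^*)$ shocks, where $\beta^*\in[a,b]$. Almost surely, as $T\to\infty$, maximizers of (6) over $\mathcal W\times[a,b]$ converge to $(\mathbf W^*,\beta^*)$, and minimizers of (7) over $\mathcal W$ converge to $\mathbf W^*$.*

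*Proof sketch.* The ergodic theorem and a Lipschitz bound give uniform convergence of both objectives. Gibbs' inequality and identifiability show that their limits have unique optimizers. Appendix A.3 has the full argument. $\square$

## 4 RELATED WORK

**Cyclic non-Gaussian models** Lacerda et al. [2008] observed that reversing a cycle inverts its weight product. Drton et al. [2025] describe all equivalent models through such reversals. In a setting with shift interventions, Rothenhäusler et al. [2015] had already shown that at most one permutation and rescaling of a demixing matrix yields contractive cycles, even when cycles intersect. Step 3 is this known argument, which Misiakos and Püschel [2026] also use. Our simplification lies in Steps 1 and 2.

**Proofs for arbitrary shocks** The conclusion of Steps 1 and 2 is the classical identifiability of square independent component analysis (ICA) [Comon, 1994]. It is normally deduced from the Darmois–Skitovich theorem or from the related theory of Kagan et al. [1973]. The recent self-contained account of Forré [2026] uses iterated finite differences, Fréchet's functional equation and Marcinkiewicz's theorem. That route also covers non-square mixing, which the present problem does not require.

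**Proofs under regularity assumptions** Theis [2004] gave a much simpler proof of square ICA identifiability from the fact that independence makes the Hessian of a log-density, or of a log-characteristic function, diagonal. Condensed versions appear in Buchholz et al. [2022, Appendix D] and Hyvärinen et al. [2023, Section 3.2]. The idea of using invertibility to vary one coordinate at a time belongs to this method, and (4) is a finite-step form of the vanishing of a mixed derivative. To have two derivatives available, these proofs rely on smooth densities or finite variances. A recent approach through Wasserstein distances also requires finite variances [Laplante et al., 2026]. These arguments do not directly cover, for example, a sparse shock that is zero with high probability and Cauchy otherwise.

**Two-variable characterizations** Equations of the type (5) go back to the Kac–Bernstein characterization of the normal law [Kac, 1939, Bernstein, 1941]. Feller [1971, Section III.4] treats invertible transformations of two variables by excluding zeros, taking logarithms and applying a mixed second difference. This is the closest precursor of Steps 1 and 2. For $d\ge3$, however, $f$ can have zeros even when $\mathbf M$ mixes coordinates: rotate two independent standard Gaussian entries and leave a third, uniform entry fixed. We therefore take the difference in multiplicative form and restrict it to an axis before taking any logarithm. Only one function then has to be free of zeros, and (5) itself shows that it is.

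Table 1 summarizes the comparison.

| Route | Additional restriction | Tools |
|---|---|---|
| Darmois–Skitovich or Kagan–Linnik–Rao | none | iterated differences, Fréchet's equation, Marcinkiewicz's theorem |
| Diagonal Hessian | smooth densities or finite variances | second derivatives |
| Wasserstein distance | finite variances | optimal transport |
| Feller | $d=2$ | exclusion of zeros, one second difference |
| Steps 1 and 2 | none | one second difference, which also excludes zeros |

Table 1: Ways to show that $\mathbf M$ is a scaled permutation matrix.

**SVAR-based models** Reducing an SVAR to an SEM for its innovations is the strategy of Hyvärinen et al. [2010]. We keep the strategy and replace its regression step. The objective (7) is the one used by Misiakos and Püschel [2026], and our consistency proof follows the classical scheme of Wald [1949].

## 5 LIMITATIONS

The proof needs $\mathbf M$ to be square and invertible. It does not establish the general Darmois–Skitovich theorem, and it does not cover latent confounders. The main theorem and the individual devices in its proof are known. Our contribution is to combine the devices so that neither regularity assumptions nor a deep auxiliary theorem is needed. Finally, Theorem 3.4, like the original result, concerns exact optimizers over $\mathcal W$. It gives no rate and no guarantee for a penalized numerical method.

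## 6 CONCLUSION

We proved identifiability of linear non-Gaussian SEMs with contractive cycles from the basic properties of characteristic functions. Two competing models give two factorizations of one function. Along a coordinate axis, these reduce to a second-difference equation that only Gaussian shocks satisfy. The models must therefore differ by a scaled permutation, and contraction forces it to be the identity. The time-series and consistency theorems follow from this result.

## A THEORETICAL ANALYSIS

The proof of Theorem 3.1 uses nothing from this appendix.

### A.1 STABILITY

*Proof of Lemma 3.2.* Since $\rho(|\mathbf B|)<1$, we have $|\mathbf B^n|\le|\mathbf B|^n\to\mathbf 0$ entrywise. Thus $1$ is not an eigenvalue of $\mathbf B$. If a cycle of length $q$ through node $j$ has absolute weight product $p$, then $p^n\le(|\mathbf B|^{qn})_{jj}\to0$, so $p<1$. $\square$

### A.2 IDENTIFIABILITY OF THE WINDOW GRAPH

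**Lemma A.1.** *If $|\varphi_\xi|=1$ near the origin, then $\xi$ is almost surely constant.*

*Proof.* Let $\tilde\xi$ be an independent copy of $\xi$. For all large integers $n$,

$$\mathbb E\cos\big((\xi-\tilde\xi)/n\big)=|\varphi_\xi(1/n)|^2=1,$$

so $\xi-\tilde\xi\in2\pi n\mathbb Z$ almost surely. Hence $\xi=\tilde\xi$ almost surely, and a variable independent of itself is constant. $\square$

Write $\mathbf z=(\mathbf x_{k-1},\dots,\mathbf x_0)$ and let $\mathbf L$ be the stack of $\mathbf B_1,\dots,\mathbf B_k$, so that $\mathbf s_k=\mathbf x_k(\mathbf I-\mathbf B_0)-\mathbf z\mathbf L$.

**Theorem A.2.** *Let $(\mathbf x_t)$ follow (2) with non-Gaussian shocks, and let $\mathbf B_0$ and $\mathbf B_0'$ be admissible with contractive cycles. Suppose that, for some matrix $\mathbf L'$, the vector*

$$\mathbf s'=\mathbf x_k(\mathbf I-\mathbf B_0')-\mathbf z\mathbf L'$$

*has independent entries and is independent of $\mathbf z$. Then $\mathbf B_0'=\mathbf B_0$ and $\mathbf L'=\mathbf L$.*

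The hypothesis on $\mathbf s'$ depends only on the law of $(\mathbf x_0,\dots,\mathbf x_k)$, so this statement implies Theorem 3.3.

*Proof.* For $k=0$ this is Theorem 3.1, so let $k\ge1$. With $\mathbf M=(\mathbf I-\mathbf B_0)^{-1}(\mathbf I-\mathbf B_0')$ and $\mathbf N=\mathbf L\mathbf M-\mathbf L'$, we have

$$\mathbf s'=\mathbf s_k\mathbf M+\mathbf z\mathbf N.$$

Write any one coordinate of this equation as $\eta'=\eta+y$. Each of $\eta$ and $\eta'$ is independent of $y$, so $\varphi_{\eta'}=\varphi_\eta\varphi_y$ and $\varphi_\eta=\varphi_{\eta'}\overline{\varphi_y}$. Thus $\varphi_\eta=\varphi_\eta|\varphi_y|^2$, and $|\varphi_y|=1$ near the origin.

Suppose that the corresponding column of $\mathbf N$ is nonzero. Then $y=\sum_{t=0}^{\tau}\mathbf x_t\mathbf a_t$ for some $0\le\tau<k$ and column vectors $\mathbf a_t$ with $\mathbf a_\tau\ne\mathbf 0$. By (2),

$$y=\mathbf s_\tau\mathbf c+y_0,\qquad \mathbf c=(\mathbf I-\mathbf B_0)^{-1}\mathbf a_\tau\neq\mathbf 0,$$

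where $y_0$ is a function of $\mathbf x_{-k},\dots,\mathbf x_{\tau-1}$. Choose $j$ with $c_j\ne0$. Independence gives $|\varphi_y(u)|\le|\varphi_{s_{\tau,j}}(c_ju)|\le1$ for all real $u$. By Lemma A.1, $s_{\tau,j}$ is constant, contrary to non-Gaussianity.

Hence $\mathbf N=\mathbf 0$ and $\mathbf s'=\mathbf s_k\mathbf M$. Theorem 3.1, applied to $\mathbf x=\mathbf s_k(\mathbf I-\mathbf B_0)^{-1}$, gives $\mathbf B_0'=\mathbf B_0$. Then $\mathbf M=\mathbf I$, and $\mathbf N=\mathbf 0$ gives $\mathbf L'=\mathbf L$. $\square$

### A.3 CONSISTENCY OF THE LAPLACE ESTIMATOR

*Proof of Theorem 3.4.* The spectral radius is continuous, and by Lemma 3.2 the map $\Phi$ is continuous on the closed set where $\rho(|\mathbf B_0|)\le r$. Hence $\mathcal W$ is compact. By the same lemma, every $\mathbf B_0$ occurring in $\mathcal W$ is admissible with contractive cycles.

*Uniform convergence.* Extend the i.i.d. shocks to negative times. As $\rho(\Phi(\mathbf W^*))<1$, the recursion has a stationary solution $\mathbf x_t=\sum_{n\ge0}\mathbf s_{t-n}\Psi_n$ with geometrically decaying matrices $\Psi_n$. This solution is integrable, and it is ergodic because it is a fixed function of a shifted i.i.d. sequence. Other initial values change $\mathbf x_t$ by a geometrically decaying term, which does not affect the limits below. All expectations refer to the stationary solution.

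By Birkhoff's ergodic theorem, time averages of an integrable stationary ergodic sequence converge almost surely to its mean. So, almost surely,

$$m_T(\mathbf W)\to m(\mathbf W):=\tfrac1d\,\mathbb E\|\mathbf x_k-\mathbf x_{k,\mathrm{past}}\mathbf W\|_1$$

for all matrices $\mathbf W$ with rational entries. Moreover,

$$|m_T(\mathbf W)-m_T(\mathbf W')|\le\max_{i,j}|W_{ij}-W'_{ij}|\cdot\frac1T\sum_{t=0}^{T-1}\|\mathbf x_{t,\mathrm{past}}\|_1,$$

and the last average converges almost surely to a finite limit. The function $m$ is Lipschitz by the same estimate. Hence $m_T\to m$ uniformly on $\mathcal W$, almost surely.

For $\mathbf W\in\mathcal W$, the residual $\mathbf x_k(\mathbf I-\mathbf B_0)-\mathbf z\mathbf L$ has a density conditionally on $\mathbf z$, so $m(\mathbf W)>0$. By compactness, $m$ is bounded away from zero on $\mathcal W$. Therefore $\ell_T$ and $F_T$ converge uniformly, on $\mathcal W\times[a,b]$ and $\mathcal W$ respectively, to the continuous functions $\ell$ and $F$ obtained by replacing $m_T$ with $m$ in (6) and (7).

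*Uniqueness of the optimum.* For $\theta=(\mathbf W,\beta)\in\mathcal W\times(0,\infty)$, the function

$$p_\theta(\mathbf x\mid\mathbf z)=\frac{|\det(\mathbf I-\mathbf B_0)|}{(2\beta)^d}\exp\!\Big(-\frac{\|\mathbf x(\mathbf I-\mathbf B_0)-\mathbf z\mathbf L\|_1}{\beta}\Big)$$

is a positive probability density in $\mathbf x$. At $\theta^*=(\mathbf W^*,\beta^*)$ it is the conditional density of $\mathbf x_k$ given $\mathbf z$. The ratio $R=p_\theta(\mathbf x_k\mid\mathbf z)/p_{\theta^*}(\mathbf x_k\mid\mathbf z)$ thus has mean one, and

$$\ell(\theta)-\ell(\theta^*)=\mathbb E\log R\le\mathbb E(R-1)=0,$$

with equality only if $R=1$ almost surely. In that case $p_\theta$ is also a conditional density of $\mathbf x_k$ given $\mathbf z$. The residual $\mathbf x_k(\mathbf I-\mathbf B_0)-\mathbf z\mathbf L$ is then independent of $\mathbf z$ and has i.i.d. Laplace$(0,\beta)$ entries. Theorem A.2 gives $\mathbf W=\mathbf W^*$, and hence $\beta=\beta^*$. So $\theta^*$ is the unique maximizer of $\ell$. Since

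$$\max_{\beta>0}\ell(\mathbf W,\beta)=\ell(\mathbf W,m(\mathbf W))=-d\,\big(F(\mathbf W)+1+\log2\big),$$

$\mathbf W^*$ is also the unique minimizer of $F$.

*Convergence of the estimators.* By uniform convergence and continuity, every limit point of a sequence of optimizers optimizes the limiting objective. The parameter spaces are compact and the limiting optimizers are unique, so the sequences converge as claimed. $\square$
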